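\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\bG}{\overline{\Gamma}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Active Seeding for Divide-and-Conquer Graph Matching:\\ One Small Seed Set per Spectral Cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that well chosen seeds can replace a network model in graph matching. Consider two edge-correlated random graphs on $n$ vertices with an arbitrary, unknown matrix of edge probabilities. Assume that the expected degrees are polynomial in $n$ and within a small power of $n$ of one another, and that no edge is almost certain. Let $K$ be the number of small eigenvalues of the normalized Laplacian of the first graph. For every $\epsilon>0$, a polynomial-time algorithm inspects the first graph, asks for the partners of at most $Kn^{\epsilon}$ vertices, and then matches nearly the whole graph. If codegrees are polynomially smaller than degrees, it matches every vertex. The correlation may be any positive constant and may even decay as a small power of $n$. If seedless Erd\H{o}s--R\'enyi matching is hard at such correlations, then the factor $K$ is necessary for exact recovery, and uniformly sampled seeds can require order $n^{1-2\epsilon}$ pairs even when $K=2$.
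\end{abstract}

\section{Introduction}

Aligning the vertices of two related networks is a basic step in comparing connectomes, merging databases and de-anonymizing social networks \cite{NS}. This \emph{graph matching problem} becomes much easier when some correct pairs, called \emph{seeds}, are known \cite{FAP,LFP}. Seeds are costly, so one would like to know how many a given network requires and where they should be placed.

Lyzinski et al.\ \cite{LSGM} proposed a divide-and-conquer method that embeds both graphs spectrally, aligns the embeddings with seeds, clusters, and matches within clusters. Their theory covers low-rank stochastic block models with large, well separated blocks. They hoped that the approach would work for a much wider range of graphs, and they named the active learning of seeds as a goal. We address these two questions together.

Most guarantees for efficient matching are tied to a particular model. For Erd\H{o}s--R\'enyi graphs, Yartseva and Grossglauser \cite{YG} analyzed percolation from seeds, and Mossel and Xu \cite{MX} showed that $n^\epsilon$ random seeds suffice in sparse regimes. No seeds are needed above a constant correlation threshold \cite{MWXY}, or at any constant correlation when degrees are polynomial \cite{DL}. There are related results for two-block models \cite{CR} and spherical geometric graphs \cite{HJLL}. For general edge probabilities, information-theoretic guarantees appear in \cite{RS,V}. The closest efficient result we know is that of Ding, Fei and Wang \cite{DFW}. It uses no seeds and permits small and unbalanced degrees, but it requires correlation $1-O(\log^{-2}n)$. On the placement of seeds, there are heuristics \cite{LSGM,MGT} and an analysis for clustered geometric models \cite{CGL}.

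Our algorithm, Active Seeded Graph Matching (ASGM), needs at most $n^\epsilon$ seeds for each small Laplacian eigenvalue of the first graph; see Theorem \ref{T}. The edge probabilities may have full rank, the graph may have large diameter, and no part of its randomness need be spread uniformly over vertex pairs. The correlation may be polynomially small. In that regime seedless matching is believed to be intractable even for Erd\H{o}s--R\'enyi graphs \cite{DDL}. Under this belief, Proposition \ref{P} shows that both the eigenvalue count and the freedom to choose the seeds are needed.

The divide step rests on a deterministic fact: every nearly regular graph of large degree is almost covered by \emph{cells}, sets over which short paths spread evenly, and chains of overlapping cells capture almost all edges. The conquer step uses a bounded rational function of the adjacency matrix, which damps the leading eigenvectors that a spectral embedding would keep. The resulting scores have a positive semidefinite mean whatever the edge probabilities are, so linear assignment decodes them without estimating the model.

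Several ingredients are borrowed. Entropy increments of random walks are used in \cite{BDKY}, recursive spectral partitioning in \cite{KVV}, and the number of extreme eigenvalues as a complexity parameter in \cite{ABS}. Resolvents appear in the analysis of spectral matching in \cite{FMWX}, paths to seeds in \cite{MX,HJLL}, and seeded linear assignment in \cite{LFP}. Our last step for exact recovery is the percolation rule of \cite{YG}.

\medskip
\noindent{\bf Note:} Graphs are simple and are identified with their adjacency matrices. A \emph{path} has no repeated vertex. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\one_X$ for the indicator vector of $X$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. Inequalities are asserted for large $n$.

\section{Background}

Let $V=[n]$ and let $P\in[0,1]^{n\times n}$ be symmetric and hollow. In the \emph{correlated Bernoulli model}, the pairs $(A_e,B_e)$, $e\in\binom V2$, are independent. Both $A_e$ and $B_e$ are Bernoulli$(P_e)$, and their correlation is $\rho_e$, so that
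\[
\Pb(B_e=1\mid A_e=1)=P_e+\rho_e(1-P_e).
\]
The block model of \cite{LSGM} is a special case. We observe $A$ and a relabeled copy of $B$. Neither $P$ nor the $\rho_e$ are known. An active algorithm may name vertices of $A$ and be told their partners. Our algorithm does not use the labels of $B$, and its analysis allows any tie-breaking, so we take the true alignment to be the identity. A \emph{partial matching} is a set $\sigma\subset V\times V$ with distinct first coordinates and distinct second coordinates.

The \emph{volume} $\vol(X)$ is the sum of the $A$-degrees in $X$. The \emph{conductance} of $X$ is the number of edges of $A$ leaving $X$, divided by $\vol(X)$. Let $K_\eta(A)$ be the number of eigenvalues of the normalized Laplacian of $A$ that are at most $\eta$. We use the standard fact that
\begin{equation}\label{eq:K}
\text{at most $K_\eta(A)$ disjoint sets can each have conductance at most $\eta/2$.}
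\end{equation}
Indeed, since $(x-y)^2\le2x^2+2y^2$, every linear combination of their indicators has Rayleigh quotient at most $\eta$.

\section{Divide-and-conquer with actively chosen seeds}\label{S:alg}

The algorithm is given $\epsilon,\eta\in(0,1)$ and a degree bound $d\ge n^\epsilon$. Put
\[
L=n^{\epsilon/1000},\quad \ell=L^{1/20},\quad s=\lceil L^{300}\rceil,\quad \delta=\eta^2/20,\quad k=\lceil10^6/(\epsilon\delta)\rceil,\quad T=4^k+1 .
\]
For a small constant $c=c(\epsilon,\eta)$, fixed in Section \ref{S:thm}, put $\kappa=n^c$ and $D=\kappa\sqrt d$. We have not optimized any exponent.

\subsection{Dividing the first graph into cells}\label{S:div}

For a positive integer $m$, call two vertices \emph{$m$-linked} if, for some $1\le j\le T$, they are joined in $A$ by at least $d^j/(Lm)$ paths of length $j$. Let $e_m(X,Y)$ count the links between $X$ and $Y$. A \emph{cell of scale $m$} is a set $\Omega$ with $2\le|\Omega|\le m$ such that
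\begin{equation}\label{eq:cell}
e_m(X,\Omega\setminus X)\ge\frac mL\min(|X|,|\Omega\setminus X|)\qquad\text{for all }X\subset\Omega .
\end{equation}
Every vertex of a cell has at least $m/L$ links within it, so $|\Omega|\ge m/L$ and $m\le n^2$. Moreover,
\begin{equation}\label{eq:grow}
e_m(X,\Omega\setminus X)\ge\frac m{L^2}|\Omega\setminus X|\qquad\text{if }X\subset\Omega,\ |X|\ge m/L .
\end{equation}
Cells $\Omega,\Omega'$ of scales $m,m'$ are \emph{adjacent} if $|\Omega\cap\Omega'|\ge\max(m,m')/L$.

The following procedure divides a set $U\subset V$. Let $p_j$ be the $j$-step transition matrix of simple random walk on the induced graph $A[U]$. Let $\pi$ be proportional to the degrees of $A[U]$, and let $(X_j)$ be the walk started from $\pi$.

\smallskip
\noindent{\bf Step 1:} Compute $I_j=\E\log[p_j(X_0,X_j)/\pi(X_j)]$. This mutual information lies in $[0,\log n]$ and is nonincreasing in $j$. We can therefore choose $t\in\{4,4^2,\dots,4^k\}$ with $I_t-I_{4t}\le(\log n)/k$.

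\smallskip
\noindent{\bf Step 2:} For each $o\in U$ and each power of two $1\le a\le2n^t$, put $m=\lceil\ell^2a\rceil$ and
\[
U_{o,a}=\Big\{v\in U:\max_{j\le2t+1}p_j(o,v)\ge\frac1{\ell a}\Big\}.
\]
This set has at most $(2t+2)\ell a\le m$ elements.

\smallskip
\noindent{\bf Step 3:} Recursively split $U_{o,a}$, using the graph of $m$-links. Keep a part if it is a singleton or if the second eigenvalue $\lambda$ of its unnormalized Laplacian is at least $2m/L$. In the latter case it satisfies \eqref{eq:cell} and is a cell. Otherwise, Cheeger's inequality \cite{Mohar} gives a sweep cut whose smaller side $X$ sends at most $\sqrt{2m\lambda}\,|X|\le2m|X|/\sqrt L$ links to the other side; split along it. A vertex is on the smaller side at most $\log_2n$ times, so
\begin{equation}\label{eq:cut}
\text{at most $2m^2L^{-1/2}\log_2n$ links join different parts of $U_{o,a}$.}
\end{equation}

\noindent{\bf Step 4:} If $p_t(o,u)>0$, the \emph{level} of $(o,u)$ is the power of two $a$ with $1/a\le p_t(o,u)<2/a$. Let $\Omega(o,u)$ be the part of $U_{o,a}$ containing $u$. A \emph{class} is a connected component of the adjacency relation on the cells from Step 3. For $o\sim p_t(u,\cdot)$, let $\mathcal C(u)$ be the class most likely to contain $\Omega(o,u)$. Vertices with the same $\mathcal C(u)$ form a \emph{region}. If $\Omega(o,u)$ is never a cell, then $u$ has no class and forms a region by itself.

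\smallskip
A region that has a class is contained in the union of the cells of that class.

\subsection{Embedding and matching within cells}\label{S:match}

For a graph $G$ and a scale $m$, define
\[
R^G=\frac1{\sqrt2}\Big(I+\frac GD\Big)\Big(I+\frac{G^2}{D^2}\Big)^{-1},\qquad
\Phi^G_{xw}=\tau\tanh(R^G_{xw}/\tau),\qquad \tau=\frac{L^9}{\sqrt m}.
\]
To \emph{decode} a score matrix $\hG$ is to find a partial matching $\sigma$ maximizing
\[
\sum_{(w,w')\in\sigma}(\hG_{ww'}-\beta),\qquad\beta=L^{-8}.
\]
This is a linear assignment problem. We use it in two ways.

\smallskip
\noindent{\bf Seeding a cell $\Omega$.} Put $\mu(w)=\sum_{x\in\Omega}(\Phi^A_{xw})^2$ and $\nu=(\mu-L^{-4})_+$. Draw $x_1,\dots,x_s$ independently with probabilities proportional to $\nu$, and ask for their partners. Label $\Omega$ by decoding
\begin{equation}\label{eq:seedscore}
\hG_{ww'}=\frac{\|\nu\|_1}{s}\sum_{i=1}^s\Phi^A_{x_iw}\Phi^B_{x_iw'} .
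\end{equation}

\noindent{\bf Passing from a labeled cell $\Omega'$ to an adjacent cell $\Omega$.} Start with $X=\Omega\cap\Omega'$ and its labels $\psi$. At the scale $m$ of $\Omega$, decode
\begin{equation}\label{eq:passscore}
\hG_{ww'}=\sum_{x\in X}\Phi^A_{xw}\Phi^B_{\psi(x)w'} .
\end{equation}
Add to $X$, with their decoded labels, the vertices of $\Omega\setminus X$ having at least $m/(2L^2)$ links to $X$. Repeat until $X=\Omega$, then decode once more and relabel all of $\Omega$. A vertex left unassigned receives an arbitrary label. By \eqref{eq:grow}, each round absorbs at least a $1/(2L^2)$ fraction of $\Omega\setminus X$, so there are $O(L^2\log n)$ rounds. No new seeds are used.

\subsection{Active seed selection}

ASGM has two versions. Both choose all their seeds from $A$ alone.

\smallskip
\noindent{\bf General version.} Divide $U=V$. For each region of conductance at most $\eta/2$, seed one cell of its class, and pass the labels through the class along a spanning tree. Give $u$ a final label if $\Omega(o,u)$ assigns it that label with probability greater than $1/2$ over $o\sim p_t(u,\cdot)$. Discard any label given to more than one vertex.

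\smallskip
\noindent{\bf Exact version.} Call $M$ \emph{closed} if every vertex outside $M$ has fewer than $d/L^4$ neighbors in $M$ in the graph $A$. The closure of a set is obtained by adding violating vertices one at a time. Start with $M=\emptyset$. While $M\ne V$, divide $U=V\setminus M$, take a region of least conductance, seed one cell $\Omega$ of its class, and replace $M$ by the closure of $M\cup\Omega$. Then start from the labels $\psi$ of the seeded cells, and repeatedly match an unmatched $w$ to $w'$ whenever at least $d/L^5$ matched vertices $x$ satisfy $A_{wx}=B_{w'\psi(x)}=1$.

\subsection{Computational cost of ASGM}

One division produces $O(nL\log n)$ cells, and there are at most $n$ divisions. Each cell requires $O(L^2\log n)$ matrix operations and assignment problems of order $n$. The number of arithmetic operations is therefore polynomial in $n$, with an exponent independent of $\epsilon$, $\eta$ and the correlation.

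\section{ASGM and the correlated Bernoulli model}\label{S:thm}

\begin{theorem}\label{T}
For all $\epsilon,\eta\in(0,1)$ there is $c>0$ with the following property. Let $d\ge n^\epsilon$, and let $(A,B)$ follow the correlated Bernoulli model with
\begin{itemize}
\item[i.] $\rho_e\ge n^{-c}$ and $P_e\le1-n^{-c}$ for all $e$;
\item[ii.] $n^{-c}d\le\sum_vP_{uv}\le d$ for all $u$.
\end{itemize}
Then the following hold w.h.p., uniformly over such models.

\smallskip\noindent
{\rm(a)} The general version of ASGM uses at most $K_\eta(A)\,n^\epsilon$ seeds. It returns a partial matching with at most $n^{1-\epsilon/3}$ wrong pairs, and the correctly matched vertices have volume at least $(1-\eta)\vol(V)$.

\smallskip\noindent
{\rm(b)} Suppose also that
\begin{itemize}
\item[iii.] $\sum_vP_{uv}P_{u'v}\le n^{-\epsilon}d$ for all $u\ne u'$.
\end{itemize}
Then the exact version uses at most $K_\eta(A)\,n^\epsilon$ seeds and matches every vertex correctly.
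\end{theorem}

We first show that regions cut few edges. We then show that the scores concentrate around a Gram matrix and establish two geometric properties of that matrix. These make decoding stable, which lets us seed a cell exactly and pass through a class without accumulating errors.

We write $x\lesssim y$ if $x\le\kappa^Cy$ for large $n$, where $C$ depends only on $\epsilon$ and $\eta$. This absorbs constants and logarithms. Finitely many such $C$ occur, and we take $c$ so small that $\kappa^C\le L^{1/200}$ for each. By Chernoff's bound we may assume that all degrees of $A$ lie in $[d/(2\kappa),2d]$.

\begin{lemma}\label{lem:div}
Suppose that all degrees of $A[U]$ lie in $[d/(4\kappa),2d]$. If $u\sim\pi$ and $o\sim p_t(u,\cdot)$, then $\Omega(o,u)\in\mathcal C(u)$ with probability at least $1-\delta$. At most a $3\delta$ fraction of the edges of $A[U]$ join different regions.
\end{lemma}

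\begin{proof}
Put $h_j(x,y)=p_j(x,y)/\pi(y)$. For nested intervals $[i,j]\subset[i',j']$ with lengths in $[t,4t]$, let
\[
Y=\log\frac{h_{j-i}(X_i,X_j)}{h_{j'-i'}(X_{i'},X_{j'})}.
\]
Summing over the values $x',x,y,y'$ of $X_{i'},X_i,X_j,X_{j'}$ gives
\[
\E e^{-Y}\le\sum\pi(x')p_{i-i'}(x',x)\,\pi(y)p_{j'-j}(y,y')\,h_{j'-i'}(x',y')=1 .
\]
Also $\E Y\le I_t-I_{4t}$. Hence $\E|Y|\le(\log n)/k+2$, and Markov's inequality gives $\Pb(|Y|>\frac15\log\ell)\le\delta/10+o(1)$.

Let $u'$ be a uniform neighbor of $u$ in $A[U]$. Given $(u,u')$, draw $o\sim p_t(u,\cdot)$ and $o',y\sim p_t(u',\cdot)$ independently. By reversibility, $(o,u,u',y)$ and $(o',u',y)$ are each sampled along a stationary walk. Consider
\[
p_t(o,u),\quad p_{t+1}(u,y),\quad p_t(u',y),\quad p_t(o',u'),\quad p_{2t+1}(o,y),\quad p_{2t}(o',y).
\]
Apply the bound on $Y$ to compare each of the first three with the fifth, and the third and fourth with the sixth. The values of $\pi$ differ by a factor of at most $8\kappa$. So, on an event $\mathcal E$ of probability at least $1-\delta/2-o(1)$, all six numbers are within a factor $8\kappa\ell^{4/5}\le\ell$ of one another.

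Let $a$ be the level of $(o,u)$ and $m$ the corresponding scale. On $\mathcal E$ we have $y\in U_{o,a}$ and $1/(\ell a)\le p_{t+1}(u,y)\le2\ell/a$. A walk of at most $T$ steps repeats a vertex with probability at most $4\kappa T^2/d$. Thus, outside an event of probability $o(1)$, paths contribute at least half of $p_{t+1}(u,y)$. Their number is then at least $(d/4\kappa)^{t+1}/(2\ell a)$, so $u$ and $y$ are $m$-linked.

Given $o$, any particular pair $(u,y)$ of level $a$ with $p_{t+1}(u,y)\le2\ell/a$ has probability at most $4\ell/a^2$. Sum this over the links in \eqref{eq:cut} and over the $O(\log n)$ levels. The probability that $\mathcal E$ holds and $uy$ is a cut link is $\lesssim\ell^5L^{-1/2}$, hence $o(1)$. So on $\mathcal E$, up to probability $o(1)$, the part $\Omega=\Omega(o,u)$ contains $y\ne u$ and is a cell. The same argument applies to $\Omega'=\Omega(o',u')$, with level $a'$ and scale $m'$.

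On $\mathcal E$ we also have $p_t(u',y)\le2\ell/\max(a,a')$. Condition on $(o,u,u',o')$. If $|\Omega\cap\Omega'|<\max(m,m')/L$, the probability that $y$ obeys this bound and lies in $\Omega\cap\Omega'$ is at most $4\ell^3/L=o(1)$. Therefore $\Omega$ and $\Omega'$ are cells of the same class with probability at least $1-\delta$.

Given $(u,u')$, the two parts are independent. So the conditional probability that they share a class is at most $\Pb(\Omega\in\mathcal C(u)\mid u)$, which proves the first claim. The same claim for $u'$ and a union bound prove the second.
\end{proof}

To analyze the scores we condition on a sparse graph containing both $A$ and $B$. Put $q_e=\max(P_e,1/(2\kappa))$, and let $H$ contain each $e$ independently with probability $P_e/q_e$. Off $H$, set $A_e=B_e=0$. On $H$, let $A_e,B_e$ be Bernoulli$(q_e)$ with correlation
\[
r_e=\frac{P_e+\rho_e(1-P_e)-q_e}{1-q_e}\in\Big[\frac1{2\kappa},1\Big].
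\]
This reproduces the law of $(A,B)$. W.h.p.\ $H$ has maximum degree at most $\Delta=4\kappa d$, and we note that $\Delta/D^2=4/\kappa$. \emph{Through Lemma \ref{lem:cells}, we fix such an $H$, and all expectations are conditional on it.}

For $S\subset E(H)$ let $\chi_S=\prod_{e\in S}(A_e-q_e)/\sqrt{q_e(1-q_e)}$. These functions form an orthonormal basis, and we write $\hat f(S)=\E f\chi_S$. For a scale $m$ and a fixed weight $\nu\in[0,1]^V$, define
\[
\Gamma^\nu_{ww'}=\sum_x\nu(x)\Phi^A_{xw}\Phi^B_{xw'},\qquad\bG^\nu=\E\Gamma^\nu .
\]
With $r_S=\prod_{e\in S}r_e$, we have
\begin{equation}\label{eq:gram}
\bG^\nu_{ww'}=\langle\xi_w,\xi_{w'}\rangle,\qquad
\xi_w=\Big(\sqrt{\nu(x)r_S}\;\widehat{\Phi}_{xw}(S)\Big)_{x,S}.
\end{equation}
When a weight depends on the data, it is substituted after the expectation is taken. We omit the superscript $A$ from $R^A$ and $\Phi^A$ when no confusion can arise.

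Let $F=(I-\mathrm iA/D)^{-1}$. Then $F$ is symmetric, $\|F\|\le1$, and $R=\operatorname{Re}\big((1-\mathrm i)F/\sqrt2\big)$. In particular $\|R\|\le1$, and the columns of $R$ and $\Phi$ have norm at most one. Let $E_e$ be the adjacency matrix of the single edge $e$.

\begin{lemma}\label{lem:conc}
For each $m\le n^2$ and $1\le N\le n$, fix a family of at most $2n^N$ weights. W.h.p., for all $m,N$, all $\nu$ in the corresponding family, and all partial matchings $\sigma$,
\[
\sum_{(w,w')\in\sigma}|\Gamma^\nu_{ww'}-\bG^\nu_{ww'}|\le L^{-500}(N+|\sigma|).
\]
The same holds with $B$ replaced by $A$ in the definitions of $\Gamma^\nu$ and $\bG^\nu$.
\end{lemma}

\begin{proof}
Fix $\nu$ and $\sigma$, and put $Z=\sum_\sigma\Gamma^\nu_{ww'}$. Let $J,J'$ be the $n\times|\sigma|$ matrices selecting the first and second coordinates of $\sigma$. Then $Z=\langle\operatorname{diag}(\nu)\Phi^AJ,\Phi^BJ'\rangle$.

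Flip $A_e$, where $e=uv\in E(H)$, and let $F'$ be the new resolvent. We have
\[
F'-F=\pm\frac{\mathrm i}DF'E_eF=\pm\frac{\mathrm i}DFE_eF-\frac1{D^2}FE_eF'E_eF .
\]
Let $a_u$ be the squared norm of row $u$ of $FJ$. Then $a_u\le1$, $\sum_ua_u\le|\sigma|$, and $\|(F'-F)J\|_F^2\le(a_u+a_v)/D^2$.

The function $y\mapsto\tau\tanh(y/\tau)$ and its first two derivatives are bounded by $\tau$, $1$ and $1/\tau$. By Taylor's theorem, $Z$ changes by at most
\[
|\operatorname{tr}Y^{\top}(F'-F)J|+(a_u+a_v)/D^2 ,
\]
where $Y$ is the entrywise product of $\operatorname{diag}(\nu)\Phi^BJ'$ and $\tanh'(R^AJ/\tau)$. The matrix $Y$ does not depend on $e$, and $\|Y\|_F^2\le|\sigma|$. Let $W=FJY^\top F$, and let $b_u$ be the squared norm of row $u$ of $FY$. Then $\|W\|_F^2\le|\sigma|$, $\sum_ub_u\le|\sigma|$, and
\[
|\operatorname{tr}Y^\top(F'-F)J|\le\frac{|W_{uv}|+|W_{vu}|}D+\frac{\sqrt{2(b_u+b_v)}}{D^2}.
\]
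The symmetric bound holds for flipping $B_e$. Flipping both adds a cross term of at most $(a_u+a_v+a'_u+a'_v)/D^2$, where $a'$ is defined from $B$ and $J'$.

Hence, at every $(A,B)$, the squares of the largest changes caused by altering one pair $(A_e,B_e)$ sum to at most
\[
v=O(|\sigma|/D^2+\Delta|\sigma|/D^4)=O(|\sigma|/D^2).
\]
A function of independent variables with this property satisfies $\Pb(|Z-\E Z|>y)\le2e^{-y^2/(2v)}$ \cite[Theorem 6.7]{BLM}. For $y=(N+|\sigma|)(\log n)/(2D)$ this probability is $\exp(-\Omega((N+|\sigma|)\log^2n))$, which permits a union bound over $m,N,\nu,\sigma$. Finally, split $\sigma$ according to the signs of the errors, and use $D\ge\kappa L^{500}$. The argument applies unchanged when $B=A$.
\end{proof}

Let $\partial_ef$ be the value of $f$ at $A_e=1$ minus its value at $A_e=0$, and let $\partial_S=\prod_{e\in S}\partial_e$. Then
\begin{equation}\label{eq:der}
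\prod_{e\in S}\sqrt{q_e(1-q_e)}\;\partial_Sf=\sum_{S'\supset S}\hat f(S')\chi_{S'\setminus S}.
\end{equation}
For $|S|=j$ bounded, expand the resolvents of the flipped graphs in Neumann series about $A$. Inclusion--exclusion gives
\begin{equation}\label{eq:words}
\partial_SF=\sum_{h\ge j}\Big(\frac{\mathrm i}D\Big)^h\sum_{e_1,\dots,e_h}\pm FE_{e_h}F\cdots E_{e_1}F .
\end{equation}
The inner sum is over words in $S$ that use every element of $S$, and all signs are positive when $h=j$.

The next lemma turns paths in the graph into distances between the vectors $\xi_w$.

\begin{lemma}\label{lem:sep}
Suppose that the vertices $m$-linked to $w$ in $H$ have total $\nu$-weight at least $\alpha m$, where $\alpha\ge L^{-5}$. Then $\|\xi_w\|^2\ge\alpha/L^2$, and $\|\xi_w-\xi_{w'}\|^2\ge\alpha/L^2$ for every $w'\ne w$.
\end{lemma}

\begin{proof}
Since $F-I=\mathrm iFA/D$, every entry of $F-I$ has modulus at most $\sqrt\Delta/D=o(1)$. Let $S$ be the edge set of a path of length $j\le T$ from $w$ to $x$. In an entry of \eqref{eq:words}, replacing each $F$ by $I$ and dropping the terms with $h>j$ costs $o(D^{-j})$. The remaining sum counts walks that use every edge of $S$ once. Therefore, uniformly in $A$ and $z$,
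\[
\partial_SF_{xz}=(\mathrm i/D)^j\big(\one\{z=w\}+o(1)\big).
\]

Let $x$ be linked to $w$ by $N\ge d^j/(Lm)$ paths of length $j$, and put $f=N^{-1/2}\sum_S\chi_S$, summed over these paths. Then $\E f^2=1$. We have $q_e(1-q_e)\ge1/(4\kappa)$ and $\operatorname{Re}((1-\mathrm i)\mathrm i^j)=\pm1$, so \eqref{eq:der} gives
\begin{equation}\label{eq:signal}
|\E(R_{xw}-R_{xw'})f|\ge\tfrac12\sqrt N(4\kappa)^{-j/2}D^{-j}\gtrsim(Lm)^{-1/2}.
\end{equation}

The columns of $R$ have norm at most one. So, apart from at most $m/(2L^5)$ vertices $x$, we have $\E R_{xz}^2\le4L^5/m$ for both $z=w$ and $z=w'$. A polynomial $f$ of degree $j$ in independent bits, each of whose values has probability at least $\lambda$, satisfies $\E f^4\le(9/\lambda)^j(\E f^2)^2$ \cite[Theorem 10.21]{OD}. Here $\lambda=1/(2\kappa)$, so $\E f^4\lesssim1$. Use $|y-\tau\tanh(y/\tau)|\le|y|^{3/2}\tau^{-1/2}$ and H\"older's inequality. For nonexceptional $x$ and $z\in\{w,w'\}$,
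\[
|\E(R_{xz}-\Phi_{xz})f|\le\tau^{-1/2}(\E R_{xz}^2)^{3/4}(\E f^4)^{1/4}\lesssim L^{-3/4}m^{-1/2}.
\]
This is negligible compared with \eqref{eq:signal}. Hence the squared Fourier coefficients of $\Phi_{xw}-\Phi_{xw'}$ of degree $j$ have sum $\gtrsim1/(Lm)$. For these coefficients $r_S\gtrsim1$, and the nonexceptional linked vertices have weight at least $\alpha m/2$. By \eqref{eq:gram}, $\|\xi_w-\xi_{w'}\|^2\gtrsim\alpha/L$. Omitting the terms involving $w'$ gives the same bound for $\|\xi_w\|^2$.
\end{proof}

Call $w$ \emph{separated} for $\nu$ if it satisfies the hypothesis of Lemma \ref{lem:sep} with $\alpha=L^{-5}$. Links in $A$ are links in $H$, so the algorithm can certify this property. Other vertices also enter the assignment problem, and their vectors may be close together. We next show that they cannot form large clumps away from the origin.

\begin{lemma}\label{lem:crowd}
For every weight $\nu$ and vertex $z$, fewer than $L^{17}$ vertices $w$ satisfy both $\|\xi_w\|^2\ge\beta/2$ and $\|\xi_w-\xi_z\|\le L^{-19}$.
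\end{lemma}

\begin{proof}
We first claim that, for fixed $j$,
\begin{equation}\label{eq:tail}
\sum_x\sum_{|S|\ge j}\widehat R_{xw}(S)^2\le\sum_{|S|=j}\E\|\partial_SF\one_w\|^2=O(\kappa^{-j}).
\end{equation}
The inequality follows from \eqref{eq:der}. To bound the right side, describe a word of length $h$ in \eqref{eq:words} by its $j$ letters, in order of first appearance, and one of at most $j^h$ patterns. For every vector $y$ we have $\sum_{e\in E(H)}\|E_ey\|^2\le\Delta\|y\|^2$, and all factors in a word are contractions. Fix a pattern and sum over its letters, beginning with the one that appears last for the first time. The squared norms of the vectors $FE_{e_h}\cdots E_{e_1}F\one_w$ then sum to at most $\Delta^j$. By Cauchy--Schwarz over the $j!$ orderings and the triangle inequality over patterns,
\[
\Big(\sum_{|S|=j}\|\partial_SF\one_w\|^2\Big)^{1/2}\le\sum_{h\ge j}(j/D)^h\sqrt{j!\,\Delta^j}=O(\kappa^{-j/2}).
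\]
This proves \eqref{eq:tail}.

Take the constant $j=\lceil18\log L/\log\kappa\rceil$, so that $L^9\le\kappa^{j/2}$ and $(2\kappa)^{j/2}\le L^{10}$. Write $R_w,\Phi_w$ for columns and $(f,g)=\E\sum_x\nu(x)f_xg_x$. For $w$ as in the statement, splitting at Fourier degree $j$ gives
\[
|(R_w,\Phi_w-\Phi_z)|\le(2\kappa)^{j/2}\|\xi_w-\xi_z\|+O(\kappa^{-j/2})=O(L^{-9}).
\]
Since $R_{xw}\Phi_{xw}\ge\Phi_{xw}^2$, we also have $(R_w,\Phi_w)\ge\|\xi_w\|^2\ge\beta/2$. Hence $(R_w,\Phi_z)\ge\beta/4$. But
\[
\sum_w(R_w,\Phi_z)^2\le\E\|R\operatorname{diag}(\nu)\Phi_z\|^2\le1 ,
\]
so there are at most $16/\beta^2<L^{17}$ such vertices.
\end{proof}

\begin{lemma}\label{lem:lap}
Let $\zeta=L^{-75}$ and $b\ge0$. Suppose that $\sum_\sigma|\hG_{ww'}-\bG^\nu_{ww'}|\le\zeta|\sigma|+b$ for every partial matching $\sigma$. Then decoding $\hG$ correctly matches all but at most $b/\zeta$ of the vertices separated for $\nu$.
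\end{lemma}

\begin{proof}
View the decoded matching $\sigma$ as a directed graph on $V$. Its components are paths, possibly consisting of one vertex, and cycles. Call a component $Q$ bad if it contains a separated vertex not matched to itself. Put $g_v=\|\xi_v\|^2$, and consider replacing $\sigma$ on $Q$ by $\{(v,v):v\in Q,\ g_v>\beta\}$. By \eqref{eq:gram}, this increases the objective computed from $\bG^\nu$ by
\[
\Lambda(Q)=\frac12\sum_{(v,v')\in\sigma,\ v\in Q}\|\xi_v-\xi_{v'}\|^2+\sum_{v\in Q}\Big[(g_v-\beta)_+-\frac{\deg_\sigma(v)}2(g_v-\beta)\Big].
\]
Here $\deg_\sigma(v)\in\{0,1,2\}$, so every term is nonnegative. By Lemma \ref{lem:sep}, the separated vertex ensures that $\Lambda(Q)\ge L^{-7}/2$.

Let $N=\lceil L^{17}\rceil$ and consider a run of $N$ consecutive vertices of $Q$. If one has $g_v<\beta/2$, its bracket is at least $\beta/4$. Otherwise, by Lemma \ref{lem:crowd}, some vector in the run is farther than $L^{-19}$ from the first, and the squared steps of the run sum to at least $L^{-38}/N$. Taking disjoint runs gives
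\[
\Lambda(Q)\ge\max\Big(\frac{L^{-7}}2,\Big\lfloor\frac{|Q|}N\Big\rfloor\frac{L^{-38}}{2N}\Big)\ge4\zeta|Q|.
\]
Let the bad components have $q$ vertices in total, and make the replacement on all of them. Optimality of $\sigma$ for $\hG$ gives $4\zeta q\le2(\zeta q+b)$, so $q\le b/\zeta$.
\end{proof}

\begin{lemma}\label{lem:cells}
W.h.p., every cell seeded by ASGM is labeled without error, and every cell of scale $m$ reached by passing is labeled with at most $L^{-400}m$ errors.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:conc} to two kinds of weights. The first are the indicators of sets of size $N$. The second, for which we take $N=s+1$, are
\[
\tilde\nu=\min\big(1,(\tilde\mu-L^{-4})_+\big),\qquad\tilde\mu(w)=\frac hs\sum_{i=1}^s\E\Phi_{y_iw}^2,\qquad h\in[n],\ y_1,\dots,y_s\in V.
\]

\emph{Seeding.} Although $\Omega$ depends on $A$, we show that the seed weight $\nu$ is close to a weight of the second kind. Put $\bar\mu(w)=\sum_{x\in\Omega}\E\Phi_{xw}^2$. Take $h=|\Omega|$ and sample the $y_i$ uniformly from $\Omega$. Since $m\tau^2=L^{18}$, Hoeffding's inequality shows that some choice satisfies $\max_w|\tilde\mu(w)-\bar\mu(w)|\le L^{-131}$. Fix this choice.

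Both $\mu$ and $\tilde\mu$ have total mass at most $m$, so the supports of $\nu$ and $\tilde\nu$ together contain at most $2L^4m$ vertices. Over these vertices, the last assertion of Lemma \ref{lem:conc}, for the weight $\one_\Omega$, gives $\sum|\mu-\bar\mu|\le3L^{-496}m$. Hence $\|\nu-\tilde\nu\|_1\le3L^{-127}m$.

For $w\in\Omega$, Lemma \ref{lem:sep} with the weight $\one_\Omega$ and $\alpha=1/L$ gives $\bar\mu(w)\ge\|\xi_w\|^2\ge L^{-3}$. Thus $\tilde\nu\ge L^{-4}$ on $\Omega$. It follows that $\nu\neq0$ and that every vertex of $\Omega$ is separated for $\tilde\nu$.

The matrix \eqref{eq:seedscore} now satisfies, entrywise,
\[
|\hG-\Gamma^\nu|\le L^{-131},\qquad
|\Gamma^\nu-\Gamma^{\tilde\nu}|\le\tau^2\|\nu-\tilde\nu\|_1\le3L^{-109},\qquad
|\Gamma^{\tilde\nu}-\bG^{\tilde\nu}|\le L^{-199}.
\]
The first bound holds w.h.p.\ for all seeded cells, by Hoeffding's inequality conditional on $(A,B)$. The third is Lemma \ref{lem:conc} with $|\sigma|=1$. Lemma \ref{lem:lap} with $b=0$ shows that $\Omega$ is labeled exactly.

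\emph{Passing.} Suppose that $\psi$ has at most $L^{-95}m$ errors on $X\subset\Omega$. Then \eqref{eq:passscore} differs entrywise from $\Gamma^{\one_X}$ by at most $2L^{-77}$. By Lemma \ref{lem:conc}, we may apply Lemma \ref{lem:lap} with $b=L^{-500}m$. So one decoding makes at most $L^{-400}m$ errors among the vertices with at least $m/L^5$ links to $X$.

By induction, the previous cell has at most $L^{-400}m'$ errors, and adjacency gives $m'\le Lm$. The number of errors on $X$ therefore stays below $L^{-95}m$ throughout the $O(L^2\log n)$ rounds. In the final decoding $X=\Omega$ and every vertex of $\Omega$ is separated. This resets the number of errors to at most $L^{-400}m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T}]
(a) A region without a class has conductance one. By \eqref{eq:K}, at most $K_\eta(A)$ cells are seeded, each with $s\le n^\epsilon$ seeds.

Let $u\sim\pi$ and $o\sim p_t(u,\cdot)$. By Lemma \ref{lem:div}, the regions of conductance greater than $\eta/2$ have total $\pi$-measure at most $6\delta/\eta$. Hence $\Omega(o,u)$ is a labeled cell with probability at least $1-7\delta/\eta$.

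By Lemma \ref{lem:cells}, the error fraction in each labeled cell is at most $L^{-399}$. For fixed $o$ and $a$, the cells in $U_{o,a}$ are disjoint, so they contain at most $L^{-399}\lceil\ell^2a\rceil$ errors in total. Given $o$, each $u$ of level $a$ has probability less than $2/a$. Summing over levels, $\Omega(o,u)$ gives $u$ a wrong label with probability at most $L^{-398}$.

By Markov's inequality, the vertices that do not receive their correct final label have measure at most $14\delta/\eta+o(1)=0.7\eta+o(1)$. Those that receive a wrong one have measure at most $2L^{-398}$. As $\pi$ is uniform up to a factor $4\kappa$, the latter number at most $n^{1-\epsilon/3}$, and discarding repeated labels costs a further measure $o(1)$.

(b) We first show that a closed set $M$ containing at least $m/L$ vertices of a cell $\Omega$ contains all of it. Otherwise, by \eqref{eq:grow}, some $w\notin M$ has at least $m/L^2$ links to $M$. For some $j\le T$ there are then at least $d^j/(TL^3)$ paths of length $j$ from $w$ to $M$. Each has a step entering $M$ from outside, so there are at most $j(2d)^{j-1}d/L^4$ of them. This is a contradiction. Consequently, the closure of a cell contains every cell of its class.

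In each round $M$ is closed, so $A[U]$ has minimum degree at least $d/(2\kappa)-d/L^4\ge d/(4\kappa)$. By Lemma \ref{lem:div}, some region has conductance at most $3\delta$ within $A[U]$. Its conductance in $A$ is at most $3\delta+2\kappa/L^4\le\eta/2$. The chosen region therefore has a class, and it is absorbed into $M$ in this round. Regions chosen in different rounds are disjoint. By \eqref{eq:K}, we reach $M=V$ after seeding at most $K_\eta(A)$ cells. Lemma \ref{lem:cells} shows that these cells are labeled exactly.

It remains to analyze percolation; we no longer condition on $H$. For $w\ne w'$, the sum $\sum_xA_{wx}B_{w'x}$ has independent terms, and its mean is at most $d/L^{1000}$ by iii. W.h.p.\ all these sums are below $d/L^5$, so percolation never makes a first error.

The construction of $M$ orders $V$ in a way that depends only on $A$. Each vertex outside the seeded cells has at least $d/L^4$ earlier neighbors in $A$. Given $A$, these edges belong to $B$ independently, each with probability at least $1/\kappa$. W.h.p.\ every such vertex keeps at least $d/(2\kappa L^4)\ge d/L^5$ of them. By induction along the order, percolation matches every vertex.
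\end{proof}

\begin{remark}
Fix $\eta$, and suppose that $d\ge n^{\Omega(1)}$ and that i and ii hold with $n^{-o(1)}$ in place of $n^{-c}$. Letting $\epsilon$ tend to zero slowly gives a budget of $K_\eta(A)\,n^{o(1)}$ seeds.
\end{remark}

\begin{remark}
Assumption iii holds whenever $\max_eP_e\le n^{-\epsilon}$. It is used only to exclude errors during percolation. Part (a) allows dense blocks and vertices with identical rows of $P$.
\end{remark}

\section{Examples}

\subsection{Block models and arbitrary base graphs}

Suppose that $P$ agrees off the diagonal with a matrix of rank $r$ and entries in $[0,1]$. Under ii, concentration of the normalized Laplacian \cite{O} gives $K_\eta(A)\le r$ w.h.p. No separation between blocks is required.

The bound can be far smaller than the rank. Replace each vertex of a cubic graph with normalized spectral gap greater than $2\eta$, where $\eta<1/2$, by a block of $n^{2\epsilon}$ vertices. Join vertices in adjacent blocks with probability $n^{-\epsilon}$. Then $K_\eta(A)=1$ w.h.p. Thus $n^\epsilon$ seeds exactly match all $n^{1-2\epsilon}$ blocks, although for small $\epsilon$ almost no block contains a seed.

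More generally, take \emph{any} graph with degrees in $[n^{-c/2}d,d]$. Delete each edge independently with probability $\alpha=n^{-c/2}$, and observe two independent edge samples of the result at a constant rate $\gamma>0$. On the edges of the original graph, $P_e=(1-\alpha)\gamma$ and $\rho_e\ge\alpha\gamma$, so part (a) applies. Part (b) applies if the original codegrees are at most $n^{-\epsilon}d$.

\subsection{The price of choosing seeds at random}

The following lower bounds are conditional. Evidence for their hypothesis comes from the low-degree detection bounds of \cite{DDL}.

\begin{proposition}\label{P}
Let $n^{2\epsilon}\le N\le n/2$. A \emph{basic pair} is a pair of Erd\H{o}s--R\'enyi graphs on $N$ vertices, with edge probability $N^{-1/2}$, correlation $n^{-c}$ and a uniformly random alignment. Suppose that every seedless polynomial-time algorithm exactly matches a basic pair with probability $o(1)$. Then there are models satisfying i--iii with the following properties.
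\begin{itemize}
\item[1.] If $N$ divides $n$: w.h.p.\ $K_\eta(A)=n/N$, and every polynomial-time algorithm requesting at most $n/(2N)$ seeds, even adaptively, recovers the alignment with probability at most $1/2+o(1)$.
\item[2.] W.h.p.\ $K_\eta(A)=2$, and every polynomial-time algorithm given $o(n/N)$ uniformly sampled seeds recovers the alignment with probability $o(1)$.
\end{itemize}
\end{proposition}

\begin{proof}
For 1, take a disjoint union of $n/N$ independent basic pairs. For 2, take one basic pair together with an Erd\H{o}s--R\'enyi pair on the other $n-N$ vertices, with edge probability $\sqrt N/(n-N)$ and the same correlation. Assumptions i--iii hold with $d=\sqrt N$. By \cite{O}, w.h.p.\ each component contributes exactly one eigenvalue to $K_\eta(A)$.

Given a basic pair to match, generate the other components with known alignments and run the supposed algorithm. Abort if it needs a seed in the given pair. In case 1, place that pair in a uniformly random position. The components are identically distributed, so this position is independent of the run in which all requests are answered. We therefore abort with probability at most $1/2$. In case 2 we abort with probability $o(1)$. Any successful run that does not abort matches the basic pair without seeds.
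\end{proof}

\section{Discussion}

For nearly regular graphs of polynomial degree, a quantity that can be read from one observed graph bounds the number of seeds needed for efficient matching. That quantity is the number of spectral clusters. In this sense the divide-and-conquer principle of \cite{LSGM} holds far beyond block models, provided that the seeds are selected for the purpose.

The result is asymptotic. The constant $c$ is very small, and we have not tested the algorithm on data. We have not proved exact recovery without assumption iii, and our argument does not cover polylogarithmic degrees or degree sequences spread over a large power of $n$. The last case includes heavy-tailed networks like the connectomes of \cite{LSGM}, and it appears to require an embedding that works at several degree scales at once.

\end{document}
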